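# Polynomial-time Gaussian regression in general censoring models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider regression with normal errors of unknown covariance when each response is observed exactly only outside a random set. The set is arbitrary, depends on the covariates in an unknown way, and is reported only if it contains the response. The likelihood is not concave, but it extends to a concave functional on a semidefinite sieve of defective normal densities. Under a design condition which requires enough uncensored responses, the maximizer attains the rate for uncensored data up to a factor $\log d$, where $d$ is the number of regressors. Given a bound on the parameters and membership queries for the reported sets, it is computable in polynomial time without an initial estimate. If the unobserved region is split into two sets and a fraction $c$ of the responses is exact, then no statistical query algorithm is polynomial in $d$ and $1/c$, although polynomially many observations suffice in our examples.

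**Keywords:** censoring model, sieved maximum likelihood estimator, semidefinite relaxation, oracle inequality, statistical queries

## 1 Introduction

In the general censoring model of Döhler and Rüschendorf (2002), a response $T$ comes with covariates $X$ and a measurable random set $Z$, conditionally independent of $T$ given $X$. One observes $X$, the indicator $\Delta=1_{\{T\notin Z\}}$, and either $T$ (if $\Delta=1$) or $Z$ (if $\Delta=0$). Neither the shape of $Z$ nor its law given $X$ is restricted. Half lines give right or left censoring, and bounded intervals give the middle censoring of Jammalamadaka and Mangalam (2003).

Döhler and Rüschendorf prove that a sieved ML-estimator of a continuous conditional density on $[0,1]$ is consistent in the Kullback-Leibler distance $\Lambda$ of the observed data. They leave open the rate and the passage from $\Lambda$ to a distance between the densities. For the numerical difficulties they refer to Kooperberg and Clarkson (1997). With many covariates, the basic question is whether an accurate estimator can be computed at all. We answer these three questions for the model

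$$T=m(X)+\Sigma_0^{1/2}\varepsilon\in\mathbb R^k,\qquad \varepsilon\sim N(0,I_k)\text{ independent of }(X,Z),\tag{1.1}$$

with unknown $m$ and unknown $\Sigma_0\succ0$. It contains the Tobit model and, on the log scale, the log-normal accelerated failure time model.

For general sets even the expected log-likelihood has spurious maxima. Let $T\sim N(\theta,1)$ with true value $\theta=0$, and let $Z^c=[1-u,1+u]$. The Kullback-Leibler distance from the truth is of order $u$ at $\theta=1$ and $\theta=3$, but is $O(u^3)$ at $\theta=2$. The usual remedy is the concave likelihood of the uncensored cases given $T\notin Z$. It is not available, because $Z$ is hidden in exactly those cases. Nor can the hidden sets be learned, since every observation may have its own.

We proceed as follows. Fix nodes $f_1=1,f_2,\dots,f_d$ and put $x_i=(f_1(X_i),\dots,f_d(X_i))^\top$. For $R\ge2k$ let the sieve $\mathcal F_R$ consist of the functions

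$$\alpha(t,x)=\gamma-\frac k2\log2\pi-\frac12\binom tx^{\!\top}M\binom tx,\qquad M=\begin{pmatrix}\Omega&-B\\-B^\top&S\end{pmatrix},\tag{1.2}$$

with

$$M\succeq0,\qquad \operatorname{tr}M\le R,\qquad \Omega\succeq R^{-1}I,\qquad -k\log R\le2\gamma\le\log\det\Omega .$$

With $A_i=Z_i^c$ define

$$L_n(\alpha)=\sum_{i=1}^n\Big[\Delta_i\,\alpha(T_i,x_i)+(1-\Delta_i)\log\Big(1+\frac1n-\int_{A_i}e^{\alpha(t,x_i)}\,dt\Big)\Big].\tag{1.3}$$

For normalized densities this is the log-likelihood, apart from the term $1/n$. We call $\hat\alpha\in\mathcal F_R$ a *relaxed ML-estimator* if $L_n(\hat\alpha)\ge\max_{\mathcal F_R}L_n-1$, and we set

$$\hat\Theta=\hat\Omega^{-1}\hat B,\qquad\hat\Sigma=\hat\Omega^{-1}.\tag{1.4}$$

The functional (1.3) is concave. The price is the free matrix $S$, which adds about $d^2/2$ parameters to the $D=kd+k(k+1)/2$ parameters of interest. Our main result is that, under a design condition, they cost only $d\log d$ in the error bound.

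For example, let $m$ be linear in sub-Gaussian isotropic regressors, and let $P(T\notin Z\mid X)\ge c$. Then the squared error is of order $(D+d\log d)/n$ as soon as $n$ exceeds a multiple of $D+d\log d$. The constants are polynomial in $1/c$. For Gaussian regressors it suffices that $P(T\notin Z)\ge c$.

Earlier polynomial-time results need sets that are known, simple or convex.

- Daskalakis, Gouleakis, Tzamos, and Zampetakis (2018, 2019) treat a known truncation set. Daskalakis, Stefanou, Yao, and Zampetakis (2021) add an unknown variance.
- Plevrakis (2021) allows arbitrary varying sets and dependent data, but the sets are revealed for the uncensored cases.
- Kouridakis, Mehrotra, Kalavasis, and Caramanis (2026) allow one fixed unknown union of boundedly many intervals. Their data are truncated, so they see no censored cases.
- For data reported as cells of a partition, Fotakis, Kalavasis, Kontonis, and Tzamos (2021) show that fitting a normal mean is NP-hard for non-convex cells. Kalavasis, Mehrotra, Zampetakis, Zhou, and Zhu (2026) give a polynomial algorithm for convex cells, with an application to regression.

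To our knowledge, no polynomial-time guarantee was known for regression with arbitrary hidden sets.

Several ingredients are borrowed. Defective densities for censored data appear in Dümbgen, Rufibach, and Schuhmacher (2014). Replacing a quadratic expression by a semidefinite matrix is the device of Candès, Strohmer, and Voroninski (2013). The use of anti-concentration on arbitrary sets follows Daskalakis et al. (2018). The weights in Lemma 3.3 adapt those of Lewis (1978) and Maronna (1976). Our lower bound combines the parity argument of Blum et al. (1994) with moment matching, as in Diakonikolas, Kane, and Stewart (2017) and, for truncated data, Diakonikolas, Kane, Pittas, and Zarifis (2024).

Section 2 contains the main result (Theorem 2.2) and the algorithm. The uniform bound for $L_n$ on which it rests is proved in section 3. Section 4 shows that a second censoring set changes the computational complexity (Theorem 4.1). The probabilistic tools are collected in the appendix.

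## 2 Accuracy and computation of the relaxed ML-estimator

We begin with the structure of the optimization problem.

**Lemma 2.1** *The sieve $\mathcal F_R$ is compact and convex, and $L_n$ is concave on it. For $\alpha\in\mathcal F_R$, the function $e^{\alpha(\cdot,x)}$ is the density of $N(\Omega^{-1}Bx,\Omega^{-1})$ times a factor at most 1. The log-density of $N(\Theta x,\Sigma)$ belongs to $\mathcal F_R$ if*

$$\Sigma\preceq RI,\qquad \operatorname{tr}\Sigma^{-1}+\|\Sigma^{-1/2}\Theta\|_F^2\le R.\tag{2.1}$$

**Proof:** The first claim holds since $\log\det$ is concave. Completing the square gives the factor

$$\exp\Big(\gamma-\tfrac12\log\det\Omega-\tfrac12x^\top(S-B^\top\Omega^{-1}B)x\Big)\le1 .$$

The map $\alpha\mapsto\int_{A_i}e^\alpha$ is convex with values in $[0,1]$, and $b\mapsto\log(1+1/n-b)$ is concave and decreasing. Hence $L_n$ is concave. For the last claim take $M=(I,-\Theta)^\top\Sigma^{-1}(I,-\Theta)$ and $2\gamma=-\log\det\Sigma$. □

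In effect, (1.3) places the missing mass of $e^\alpha$ at an extra point which belongs to every censoring set.

From now on we condition on all $(X_i,Z_i)$. These may therefore be chosen in any way that does not involve the iid errors $\varepsilon_i$. We assume that $\Gamma=\sum_ix_ix_i^\top$ is invertible. Put $a_i=P(T_i\in A_i)$ and $p_i=1-a_i$, and define

$$\kappa(\rho)=\inf\Big\{\frac1{\rho^2}\sum_{i=1}^na_i^6\big((v^\top x_i)^2\wedge1\big)\ :\ v^\top\Gamma v=\rho^2\Big\}\in[0,1].\tag{2.2}$$

This is large if every direction is well represented among the observations that have a fair chance of being uncensored.

Fix any $\Theta_*$ such that $(\Theta_*,\Sigma_0)$ satisfies (2.1), and let $\alpha_*$ be the corresponding log-density. Its approximation error is

$$\mathcal E=\sum_{i=1}^n|e_i|^2,\qquad e_i=\Sigma_0^{-1/2}\big(m(X_i)-\Theta_*x_i\big).$$

**Theorem 2.2 (Oracle inequality.)** *There is a universal constant $C$ with the following property. Let $0<\delta<1$, and let $\rho$ satisfy $\kappa=\kappa(\rho)>0$ and*

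$$\frac{C}{\kappa^4\delta^3}\big(D+d\log2d+\mathcal E\big)\le\rho^2\le\frac n8.\tag{2.3}$$

*Then with probability at least $1-\delta$ every relaxed ML-estimator satisfies*

$$\frac1n\sum_{i=1}^n\big|\Sigma_0^{-1/2}\big(\hat\Theta x_i-m(X_i)\big)\big|^2+\big\|\Sigma_0^{-1/2}\hat\Sigma\Sigma_0^{-1/2}-I\big\|_F^2\le\frac{10\rho^2}{n}.\tag{2.4}$$

*The same bound holds for the average Kullback-Leibler distance from $N(m(X_i),\Sigma_0)$ to $N(\hat\Theta x_i,\hat\Sigma)$, and hence for that of the censored observations.*

**Proof:** For $\alpha\in\mathcal F_R$ put

$$U=\Sigma_0^{1/2}\Omega\Sigma_0^{1/2}-I,\qquad V=\Sigma_0^{1/2}(B-\Omega\Theta_*),$$

$$r_i^2=\tfrac12\|U\|_F^2+|Vx_i|^2,\qquad N(\alpha)^2=\sum_ir_i^2.\tag{2.5}$$

The matrices $U,V$ are affine in $\alpha$ and vanish at $\alpha_*$. By Proposition 3.1 below, with probability at least $1-\delta$ we have $L_n(\alpha)<L_n(\alpha_*)-1$ whenever $N(\alpha)=\rho$. By concavity, $L_n\ge L_n(\alpha_*)-1$ on the segment from $\alpha_*$ to $\hat\alpha$. Hence $N(\hat\alpha)<\rho$, and in particular $\|U\|_F\le1/2$ at $\hat\alpha$.

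Now $\Sigma_0^{-1/2}\hat\Sigma\Sigma_0^{-1/2}=(I+U)^{-1}$, and the $i$-th vector in (2.4) is $z_i=(I+U)^{-1}Vx_i-e_i$. Thus

$$\|(I+U)^{-1}-I\|_F\le2\|U\|_F,\qquad|z_i|^2\le8|Vx_i|^2+2|e_i|^2 .$$

The left side of (2.4) is therefore at most $(8\rho^2+2\mathcal E)/n\le10\rho^2/n$. The $i$-th Kullback-Leibler distance is

$$\tfrac12\big[\operatorname{tr}U-\log\det(I+U)+z_i^\top(I+U)z_i\big]\le6r_i^2+\tfrac32|e_i|^2 ,$$

and censoring cannot increase it. □

The bound $R$ does not appear in (2.3) or (2.4). It does enter the running time. We count arithmetic operations, normal random numbers, and queries whether a given point lies in a reported set.

**Proposition 2.3** *A relaxed ML-estimator can be computed, with probability at least $1-\delta$, in time polynomial in $n,k,d,R,1/\delta$ and the largest norm of the $x_i$ and the uncensored $T_i$.*

**Proof:** Let $\mathsf P$ denote a polynomial in these quantities. The parameter set has diameter at most $\mathsf P$. The gradient $\nabla\alpha$ with respect to $(M,\gamma)$ is a fixed quadratic function of $(t,x)$. A censored case contributes

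$$-\int_{A_i}(\nabla\alpha)\,e^\alpha\,dt\Big/\Big(1+\frac1n-\int_{A_i}e^\alpha\,dt\Big)$$

to $\nabla L_n$. By Lemma 2.1, both integrals are a known factor at most 1 times an expectation under $N(\Omega^{-1}Bx_i,\Omega^{-1})$. Here $\Omega^{-1}\preceq RI$, and $|\Omega^{-1}Bx_i|\le R|x_i|$ because $B^\top\Omega^{-1}B\preceq S$.

Estimate both integrals from $J$ normal draws. The true and the estimated denominators lie in $[1/n,2]$. We obtain a gradient estimate with second moment at most $\mathsf P$ and root mean square error at most $\mathsf P/\sqrt J$.

Run $J$ steps of projected gradient ascent with step size $h=J^{-1/2}$. The usual telescoping of squared distances to a maximizer shows that the averaged iterate $\bar\alpha$ satisfies

$$\mathbb E\big[\max L_n-L_n(\bar\alpha)\big]\le\frac{\mathsf P}{hJ}+h\mathsf P+\frac{\mathsf P}{\sqrt J}.$$

Choose $J$ so that this is at most $\delta$, and apply Markov's inequality. Each projection is an explicit convex program with semidefinite and determinant constraints, solvable to any required precision in polynomial time (Vandenberghe, Boyd, and Wu (1998)). □

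For random designs, the condition on $\kappa$ follows from a lower bound on the probability of an exact observation. In the next result, probabilities are unconditional.

**Corollary 2.4** *Let $(X_i,Z_i)$ be iid and $m(X)=\Theta_0x$, where $(\Theta_0,\Sigma_0)$ satisfies (2.1). Assume $\mathbb E\,xx^\top=I$ and $\mathbb E\exp((v^\top x)^2/K_0^2)\le2$ for all unit vectors $v$. Assume also one of the following:*

*(i) $P(T\notin Z\mid X)\ge c$ a.s.*

*(ii) $P(T\notin Z)\ge c$, and $P(|v^\top x|\le u)\le K_0u$ for all unit vectors $v$ and all $u>0$.*

*Put $\rho^2=C_1c^{-36}\delta^{-3}(D+d\log2d)$, with a suitable $C_1$ depending only on $K_0$. If $n\ge8\rho^2$, then with probability at least $1-\delta$*

$$\|\Sigma_0^{-1/2}(\hat\Theta-\Theta_0)\|_F^2+\|\Sigma_0^{-1/2}\hat\Sigma\Sigma_0^{-1/2}-I\|_F^2\le20\rho^2/n .$$

**Proof:** Let $a=P(T\notin Z\mid X,Z)$. In case (i), $P(a\ge c/2\mid X)\ge c/2$, and the Paley-Zygmund inequality bounds $P(|v^\top x|\ge1/2)$ from below. In case (ii), $P(a\ge c/2)\ge c/2$ and $P(|v^\top x|\le c/(4K_0))\le c/4$. In both cases there is $b\in[c/C(K_0),1]$ with

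$$P\big(a\ge c/2,\ |v^\top x|\ge b\big)\ge b\qquad\text{for all unit vectors }v.$$

These events form a VC-class of dimension $O(d)$. By Lemma 5.4, with probability at least $1-\delta/2$, each of them occurs for at least $bn/2$ indices and $nI/2\preceq\Gamma\preceq2nI$.

If $v^\top\Gamma v=\rho^2$, then $(v^\top x_i)^2\wedge1\ge b^2\rho^2/(2n)$ for the indices belonging to $v/|v|$. Hence $\kappa(\rho)\ge(c/2)^6b^3/4$. Apply Theorem 2.2 with $\mathcal E=0$ and $\delta/2$. □

**Remark 2.5** *a) Without censoring the minimax squared error is of order $D/n$. For fixed $c,\delta,K_0$ the rate in Corollary 2.4 is thus optimal up to a factor $\log d$, and optimal if $k\ge\log d$.*

*b) Theorem 2.2 also gives nonparametric rates. Let $k$ be fixed. Suppose that, with constants $\kappa_0,C_0>0$ and $s>1/2$,*

$$\sum_ia_i^6x_ix_i^\top\succeq\kappa_0\Gamma,\qquad\max_ix_i^\top\Gamma^{-1}x_i\le C_0d/n,\qquad\mathcal E\le C_0nd^{-2s}.$$

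*The truncation in (2.2) is inactive for $\rho^2\le n/(C_0d)$, so there $\kappa(\rho)\ge\kappa_0$. The choice $d\asymp(n/\log n)^{1/(2s+1)}$ gives the rate $(\log n/n)^{2s/(2s+1)}$ in probability.*

## 3 A uniform bound for the relaxed log-likelihood functional

This section proves the following inequality.

**Proposition 3.1** *Under the assumptions of Theorem 2.2, with probability at least $1-\delta$,*

$$L_n(\alpha)<L_n(\alpha_*)-1\qquad\text{for all }\alpha\in\mathcal F_R\text{ with }N(\alpha)=\rho .$$

We first standardize. In the $i$-th term substitute $m(X_i)+\Sigma_0^{1/2}t$ for the response, and denote the transformed sets again by $A_i,Z_i$. Let $\varphi$ be the standard normal density on $\mathbb R^k$, and let $\|\cdot\|$ denote the norm of $L^2(\varphi)$ when applied to functions. Let $h_i(t)$ be the logarithm of the ratio of $e^{\alpha(\cdot,x_i)}$ to the true density. Put

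$$\xi_i=\binom{e_i}{x_i}\in\mathbb R^{d'},\qquad d'=d+k .$$

The substitution replaces $M$ and $\gamma$ by

$$M'=H^\top MH,\qquad H=\begin{pmatrix}\Sigma_0^{1/2}&\Theta_*\\0&I\end{pmatrix},\qquad\gamma'=\gamma+\tfrac12\log\det\Sigma_0 .$$

The upper blocks of $M'$ are $I+U$ and $-V$, and the argument of the quadratic form is $(t+e_i,x_i)$. Therefore $h_i=g_i-s_i$, where

$$\begin{aligned}g_i(t)&=-\tfrac12(t^\top Ut-\operatorname{tr}U)+t^\top\big(Vx_i-(I+U)e_i\big),\\ s_i&=\tfrac12\operatorname{tr}U-\gamma'+\tfrac12\xi_i^\top M'\xi_i .\end{aligned}\tag{3.1}$$

We have $\int g_i\varphi=0$ and $\|g_i\|^2=\frac12\|U\|_F^2+|Vx_i-(I+U)e_i|^2$. Moreover $2\gamma'\le\log\det(I+U)\le\operatorname{tr}U$, and the first coordinate of $x_i$ is 1. Hence

$$s_i=\xi_i^\top Q\xi_i\qquad\text{for a matrix }Q=Q(\alpha)\succeq0\tag{3.2}$$

which depends continuously on $\alpha$ and not on $i$.

We need two lemmas. The first gives curvature on an arbitrary set. Let $\psi(u)=e^u-1-u$.

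**Lemma 3.2** *There is a universal $c_0\in(0,1]$ such that, for every polynomial $g$ of degree at most 2 with $\int g\varphi=0$, every $s\in\mathbb R$ and every Borel set $A$ with $a=\int_A\varphi$,*

$$\int_A\psi(g-s)\varphi\ge c_0a^5\big(\|g\|^2\wedge1\big).$$

**Proof:** We have $\psi(u)\ge(u^2\wedge1)/3$ and $\|g-s\|\ge\|g\|$. By Lemma 5.1, $|g-s|\ge(a/2C)^2\|g\|$ on a subset of $A$ of normal measure at least $a/2$. □

The second lemma controls the cone in (3.2). We shall linearize the $i$-th term of $L_n$ at the true density multiplied by $1-y_i$, rather than at the true density. The lemma chooses the $y_i$ so that the total cost is small, while all $Q\succeq0$ become unprofitable simultaneously. The $y_i$ are used only in the proof.

**Lemma 3.3** *Let $K,\mu>0$. There are non-random $y_i\in(0,1]$ and $w_i\in[0,1/2]$ such that, with*

$$q_i=p_i+a_iy_i,\qquad\zeta_i=1-\frac{1-\Delta_i}{q_i},\qquad\Xi=\sum_iw_i\xi_i\xi_i^\top+\mu I,$$

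*the following hold.*

*a. $\sum_ia_iy_i^2/q_i\le4Kd'$.*

*b. If $y_i<1$, then $y_i=2K\xi_i^\top\Xi^{-1}\xi_i$ and $w_i=a_iy_i/(2q_i)$.*

*c. With probability at least $1-d'e^{-K/2}$,*

$$\sum_i\zeta_i\xi_i\xi_i^\top\succeq\frac12\sum_iw_i\xi_i\xi_i^\top-\frac\mu2I .$$

**Proof:** For $\lambda>0$ put

$$y(\lambda)=2\lambda\wedge1,\qquad w_i(\lambda)=\frac{a_i\,y(\lambda)^2}{4\lambda\,(p_i+a_iy(\lambda))}.$$

The function $w_i$ is continuous with values in $[0,1/2]$. Over positive definite matrices $W$, maximize

$$K\log\det W-\sum_i\int_0^{\xi_i^\top W\xi_i}w_i(\lambda)\,d\lambda-\mu\operatorname{tr}W .$$

This tends to $-\infty$ at the boundary and at infinity, so a maximizer $W$ exists. Set $\lambda_i=\xi_i^\top W\xi_i>0$, $y_i=y(\lambda_i)$ and $w_i=w_i(\lambda_i)$. Stationarity gives $KW^{-1}=\Xi$, which proves b. Multiplying by $W$ and taking traces gives $\sum_iw_i\lambda_i\le Kd'$, which is a.

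For c, note that $q_i\ge y_i$, $\mathbb E\zeta_i=a_iy_i/q_i$ and $\operatorname{Var}\zeta_i=a_ip_i/q_i^2\le a_i/q_i$. With $u=y_i/2$ we have $u|\zeta_i-\mathbb E\zeta_i|\le1/2$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$\log\mathbb Ee^{-u\zeta_i}\le-\frac{ua_iy_i}{q_i}+\frac{u^2a_i}{q_i}=-\frac{a_iy_i^2}{4q_i}=-\lambda_iw_i .$$

If $y_i<1$, then $u=\lambda_i$. If $y_i=1$, then $u\le\lambda_i$ and $\zeta_i=\Delta_i\ge0$. In both cases $\mathbb Ee^{\lambda_i(w_i-\zeta_i)}\le1$.

The matrices $Y_i=(w_i-\zeta_i)W^{1/2}\xi_i\xi_i^\top W^{1/2}$ have rank at most one and a non-random eigenvector, so $\mathbb Ee^{Y_i}\preceq I$. By Lemma 5.2a, $\sum_iY_i\preceq(K/2)I$ with probability at least $1-d'e^{-K/2}$. This says that $\sum_i(w_i-\zeta_i)\xi_i\xi_i^\top\preceq\Xi/2$, which is c. □

**Proof of Proposition 3.1:** We use six events, each of probability at least $1-\delta$. Replacing $\delta$ by $\delta/6$ at the end changes only the constant $C$. Apply Lemma 3.3 with

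$$K=\Big(\frac{128}{\kappa\delta}\Big)^2\log2d'.$$

Take $\mu$ so small that $\mu I\preceq\Gamma/2$ and $\mu\operatorname{tr}Q\le2$ on the compact set $\mathcal F_R$. Define

$$\omega_i=\frac{(1-\Delta_i)(1-y_i)}{q_i}.$$

Direct computation gives

$$\zeta_i=\Delta_i-a_i\omega_i,\qquad\mathbb E\omega_i=1-y_i/q_i\in[0,1].\tag{3.3}$$

Let $N(\alpha)=\rho$. Then $\|U\|_F\le1/2$, so that $\big|\,\|g_i\|-r_i\big|\le\frac32|e_i|$. As $\mathcal E\le\rho^2$, it follows that

$$\sum_i\|g_i\|^2\le7\rho^2,\qquad\|g_i\|^2\wedge1\ge\tfrac12(r_i^2\wedge1)-\tfrac94|e_i|^2.\tag{3.4}$$

*Step 1: Linearization.* Let $L^\circ$ be the log-likelihood of the true model, without the term $1/n$, and put $b_i=\int_{A_i}e^{h_i}\varphi$. Then

$$L_n(\alpha)-L^\circ=\sum_i\Big[\Delta_ih_i(\varepsilon_i)+(1-\Delta_i)\log\frac{1+1/n-b_i}{p_i}\Big].$$

If $y_i<1$, put $\eta=-\log(1-y_i)\ge y_i$ and write $e^{h_i}=(1-y_i)\big(1+h_i+\eta+\psi(h_i+\eta)\big)$. Lemma 3.2 yields

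$$b_i\ge(1-y_i)\Big[a_i+\int_{A_i}h_i\varphi+a_iy_i+c_0a_i^5\big(\|g_i\|^2\wedge1\big)\Big].$$

For $y_i=1$ this is trivial. Now use $\log z\le\log q_i+(z-q_i)/q_i$ and $1-q_i=a_i(1-y_i)$. With (3.3) we obtain

$$L_n(\alpha)-L^\circ\le\sum_i\Big[J_i(g_i)+\vartheta_i-\zeta_is_i-c_0a_i^5\omega_i\big(\|g_i\|^2\wedge1\big)\Big],\tag{3.5}$$

where

$$J_i(g)=\Delta_ig(\varepsilon_i)-\omega_i\int_{A_i}g\varphi,\qquad\vartheta_i=(1-\Delta_i)\Big[\log\frac{q_i}{p_i}+\frac{1/n-a_iy_i(1-y_i)}{q_i}\Big].$$

*Step 2: The terms which do not depend on $\alpha$.* From $a_iy_i/q_i\le\log(q_i/p_i)\le a_iy_i/p_i$ we get $\vartheta_i\ge0$ and $\mathbb E\vartheta_i\le1/n+a_iy_i^2/q_i$.

Next, $L^\circ-L_n(\alpha_*)$ is at most the log-likelihood ratio of the true model against $\alpha_*$. The mean of this log-ratio is at most $\mathcal E/2$, the Kullback-Leibler distance for uncensored data. Its negative part has mean at most 1. By Markov's inequality and Lemma 3.3a, each of

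$$\sum_i\vartheta_i\le\frac{4Kd'+1}{\delta},\qquad L^\circ-L_n(\alpha_*)\le\frac{\mathcal E/2+1}{\delta}\tag{3.6}$$

holds with probability at least $1-\delta$.

*Step 3: The linear term.* Let $\int g\varphi=0$. Then $\int_{A_i}g\varphi=-\int_{Z_i}g\varphi$, and its absolute value is at most $\sqrt{a_ip_i}\,\|g\|$. By (3.3), $p_i\le q_i$ and the Cauchy-Schwarz inequality,

$$|\mathbb EJ_i(g)|=\frac{y_i}{q_i}\Big|\int_{A_i}g\varphi\Big|\le\Big(\frac{a_iy_i^2}{q_i}\Big)^{1/2}\|g\|,$$

$$\mathbb EJ_i(g)^2\le\int_{A_i}g^2\varphi+\frac{p_i^2}{q_i^2}\int_{Z_i}g^2\varphi\le\|g\|^2 .$$

By (3.1), the tuples $(g_1,\dots,g_n)$ lie in a fixed linear space of dimension at most $D+1$. Equip it with the norm $(\sum_i\|g_i\|^2)^{1/2}$. Expansion in an orthonormal basis shows that the squared norm of the functional $\sum_i(J_i-\mathbb EJ_i)$ has expectation at most $D+1$. Hence, with probability at least $1-\delta$, for all $\alpha$ under consideration,

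$$\sum_iJ_i(g_i)\le\sqrt7\,\rho\Big(\sqrt{(D+1)/\delta}+\sqrt{4Kd'}\Big).\tag{3.7}$$

*Step 4: The semidefinite term.* Since $\int e^{h_i}\varphi\le1$, Lemma 3.2 gives

$$s_i=-\int h_i\varphi\ge\int\psi(h_i)\varphi\ge c_0\big(\|g_i\|^2\wedge1\big).$$

The event in Lemma 3.3c has probability at least $1-\delta$. On it, (3.2) implies

$$\sum_i\zeta_is_i\ge\frac{c_0}2\sum_iw_i\big(\|g_i\|^2\wedge1\big)-1 .$$

Put $\bar\omega_i=\omega_i+w_i/2$. As $\mathbb E\bar\omega_i\le2$, we have $\sum_i\bar\omega_i|e_i|^2\le2\mathcal E/\delta$ with probability at least $1-\delta$. By (3.4), the last two terms in (3.5) then contribute at most

$$1+\frac{9\mathcal E}{2\delta}-\frac{c_0}2\sum_i\bar\omega_ia_i^5(r_i^2\wedge1).\tag{3.8}$$

*Step 5: The curvature.* We have $r_i^2=x_i^\top Gx_i$, where $G$ is $V^\top V$ with $\frac12\|U\|_F^2$ added to its first diagonal entry. Thus $G\succeq0$ and $\operatorname{tr}G\Gamma=\rho^2$.

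By rescaling $v$ in (2.2), every $v\in\mathbb R^d$ satisfies

$$\sum_ia_i^6\big((v^\top x_i)^2\wedge1\big)\ge\kappa(Y\wedge\rho^2)\ge\kappa\Big(Y-\frac{Y^2}{4\rho^2}\Big),\qquad Y=v^\top\Gamma v .$$

Average over $v\sim N(0,G)$, for which $\mathbb EY=\rho^2$ and $\mathbb EY^2\le3\rho^4$. Jensen's inequality gives $\sum_ia_i^6(r_i^2\wedge1)\ge\kappa\rho^2/4$.

If $y_i<1$, then by Lemma 3.3b

$$\mathbb E\bar\omega_i=\Big(1-\frac{y_i}{q_i}\Big)+\frac{y_i}{q_i}\cdot\frac{a_i}4\ge\frac{a_i}4 .$$

The remaining indices satisfy $\sum_{y_i=1}a_i\le4Kd'$ by Lemma 3.3a. Hence

$$\sum_i(\mathbb E\bar\omega_i)\,a_i^5(r_i^2\wedge1)\ge\kappa\rho^2/16-Kd'.\tag{3.9}$$

It remains to bound

$$\mathcal D=\sup\Big\{\sum_i(\mathbb E\omega_i-\omega_i)\,a_i^5\big(x_i^\top Gx_i\wedge1\big)\ :\ G\succeq0,\ \operatorname{tr}G\Gamma\le\rho^2\Big\}\ge0 .$$

Let $u_i=\Gamma^{-1/2}x_i$, and let $\sigma_i$ be independent random signs. Apply Lemma 5.3, conditionally on the $\omega_i$ for the contraction step, with the maps $t\mapsto a_i^5(t\wedge\omega_i)$. This gives

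$$\mathbb E\mathcal D\le2\,\mathbb E\sup_G\sum_i\sigma_i\omega_i\,x_i^\top Gx_i\le2\rho^2\,\mathbb E\Big\|\sum_i\sigma_i\omega_iu_iu_i^\top\Big\|_{\rm op}.$$

The lower right $d\times d$ block of $\Xi$ is at most $\Gamma$, so $\xi_i^\top\Xi^{-1}\xi_i\ge|u_i|^2$. Also $\omega_i\le1/y_i$, and $\omega_i=0$ if $y_i=1$. By Lemma 3.3b, therefore, $\omega_i|u_i|^2\le1/K$. Consequently

$$\sum_i\mathbb E\omega_i^2\,|u_i|^2u_iu_i^\top\preceq\frac1K\sum_i(\mathbb E\omega_i)\,u_iu_i^\top\preceq\frac IK .$$

Lemma 5.2b yields $\mathbb E\mathcal D\le4\rho^2\sqrt{(\log2d)/K}\le\delta\kappa\rho^2/32$. With (3.9) we conclude that, with probability at least $1-\delta$, uniformly in $\alpha$,

$$\sum_i\bar\omega_ia_i^5(r_i^2\wedge1)\ge\kappa\rho^2/32-Kd'.\tag{3.10}$$

*Step 6: Conclusion.* Put $\mathcal H=(D+Kd'+\mathcal E)/\delta\ge1$. Combining (3.5)–(3.8) and (3.10) gives, with a universal constant $C'$,

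$$L_n(\alpha)-L_n(\alpha_*)\le-\frac{c_0\kappa\rho^2}{64}+C'\big(\rho\sqrt{\mathcal H}+\mathcal H\big).$$

Since $d'\log2d'=O(D+d\log2d)$, condition (2.3) makes $\rho^2$ an arbitrarily large multiple of $\mathcal H/\kappa^2$ when $C$ is large. The right side is then below $-1$. □

## 4 A lower bound for two censoring sets

Lemma 2.1 relies on a point which lies in every censoring set. Such a point cannot exist if there are two disjoint sets. We show that the resulting obstruction concerns a whole class of algorithms.

In the *two-set model*, $\mathbb R$ is partitioned into possibly empty Borel sets $A,Z',Z''$, conditionally independently of $T$ given $X$. One observes $X$ and $O$, where $O=T$ if $T\in A$, and otherwise $O$ is the set containing $T$. The model of section 1 with $k=1$ is the case $Z''=\emptyset$.

A *statistical query algorithm* with tolerance $\tau$ (Kearns (1998)) adaptively chooses functions of $(O,X)$ with values in $[-1,1]$. For each it receives an arbitrary number within $\tau$ of the expectation.

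**Theorem 4.1 (Two censoring sets.)** *Let $r\ge4$ be a multiple of 4, and let $d\ge8r$. There are $c\ge e^{-11r}$ and a family of $N$ two-set models, $(d/8r)^{r/2}\le N\le d^r$, in which*

$$X\text{ is uniform on }\{-1,1\}^d,\qquad T=\theta^\top X+\varepsilon,\qquad|\theta|=1,\qquad P(T\in A\mid X)=c,$$

*with $\varepsilon\sim N(0,1)$, and for which the following hold.*

*a. The ML-estimator over the family finds $\theta$ with probability at least $1-\delta$ from $64r^2c^{-1}\log(N/\delta)$ observations.*

*b. Suppose that a randomized statistical query algorithm makes at most $Q$ queries of tolerance $\tau$. If, for every member of the family and all admissible answers, it achieves $|\hat\theta-\theta|\le1/2$ with probability at least $1/2$, then $Q/\tau^2\ge(N-2)/98$.*

For $r$ the largest multiple of 4 below $\log d$, we have $1/c\le d^{11}$, while $Q/\tau^2\ge d^{\,\Omega(\log d)}$. With one censoring set, the same regression model is estimated in time polynomial in $d$ and $1/c$ by Proposition 2.3 and Corollary 2.4(i).

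The construction hides all low-degree dependence of $O$ on $X$. For functions on $\{-1,1\}^r$, let $\Pi$ be the orthogonal projection onto multilinear polynomials of degree less than $r/2$, and let $\chi$ be the product of all coordinates. Put $\ell=e^{-5r}$.

**Lemma 4.2** *Let $P=\frac12\pm\eta\chi+e$ take values in $[0,1]$, where $e^{-2r}\le\eta\le1/2$ and $e$ is a function with $\|e\|_\infty\le\ell$. Let $\|\beta\|_\infty\le6\ell e^{r/2}$. Then there is a function $u$ with values in $[1/8,3/8]$, depending continuously on $(e,\beta)$, such that*

$$\Pi\big((u+\beta)P\big)=\Pi\big(u(1-P)\big)=1/8 .$$

**Proof:** Consider $\mathcal Tv=(\Pi(vP),\Pi(v(1-P)))$, with the norm $\|F_1\|_2+\|F_2\|_2$ on pairs from the range of $\Pi$. Note that $\Pi(\chi F)=0$ for $F$ in this range. For $e=0$, a right inverse of $\mathcal T$ is therefore

$$(F_1,F_2)\mapsto F_1+F_2\pm\chi\,\frac{F_1-F_2}{2\eta},$$

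and its norm is at most $1/\eta$. The term $e$ changes $\mathcal T$ by at most $2\ell\le\eta/2$ in norm. A Neumann series thus gives a right inverse of norm at most $2/\eta$ in general.

Use it to solve $\mathcal Tv=(-\Pi(\beta P+e/4),\ \Pi e/4)$. Then

$$\|v\|_\infty\le2^{r/2}\,\frac2\eta\,\Big(6\ell e^{r/2}+\frac\ell2\Big)\le\frac18,$$

and $u=1/4+v$ has the required properties. □

**Proof of Theorem 4.1:** For $S\subset\{1,\dots,d\}$ with $|S|=r$, let $\theta_S=r^{-1/2}1_S$ and $m=\theta_S^\top x$. We use $\Pi$ and $\chi$ for the coordinates in $S$. The number $\sqrt r\,m$ is an even integer, and $\chi=(-1)^{\sqrt r\,m/2}$.

For the periodic set $F=\{t:\cos(\pi\sqrt r\,t/2)\ge0\}$, this gives $P(T\in F\mid x)=\frac12+\eta\chi$. By the Fourier series of $1_F$,

$$\eta=\frac2\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}\,e^{-(2j+1)^2\pi^2r/8}\ge e^{-2r}.$$

For $0<s<\ell$ we have $[0,s]\subset F$. Put $F_s=F\setminus[0,s]$ and

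$$\beta_s(x)=\ell\,e^{m^2/2-sm}\big(1+m(\ell-s)\big)\in[0,6\ell e^{r/2}],\qquad\bar\beta=\int_0^\ell\beta_s\,\frac{ds}\ell .$$

Apply Lemma 4.2 to $P(T\in F_s\mid x)$ and $\beta_s$ to obtain $u_s$. Apply it to $P(T\in F^c\mid x)$ and $\bar\beta$ to obtain $u_0$. Given $X=x$, draw the partition as follows.

| $A$ | $Z'$ | $Z''$ | probability |
|---|---|---|---|
| $[0,s]$ | $F_s$ | $F^c$ | $\beta_s(x)\,ds/\ell$ |
| $\emptyset$ | $F_s$ | $F_s^c$ | $u_s(x)\,ds/\ell$ |
| $\emptyset$ | $F$ | $F^c$ | $u_0(x)$ |
| $\emptyset$ | $\mathbb R$ | $\emptyset$ | the remainder |

The first three rows have total probability less than 1. The density of an exact observation at $t\in(0,\ell)$ is

$$\varphi(t-m)\int_t^\ell\beta_s\,\frac{ds}\ell=\varphi(t-m)(\ell-t)e^{m^2/2-tm}=(\ell-t)\varphi(t).\tag{4.1}$$

It does not depend on $x$, and its integral $c$ is at least $\ell^2/10\ge e^{-11r}$.

The outcomes $F_s$ and $F_s^c$ have densities with respect to $ds/\ell$, and the outcomes $F$ and $F^c$ have probabilities. By Lemma 4.2, each of these four functions of $x$ has projection $1/8$, and each is at most 1. By subtraction, the probability of the outcome $\mathbb R$ has projection $1/2-c\ge1/8$.

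Thus there is a law $P_0$, not depending on $S$, such that $(O,X)$ has $P_0$-density $1+\Phi_S$ with $|\Phi_S|\le7$. Under $P_0$, the variable $X$ is uniform and independent of $O$. Each $\Phi_S(o,\cdot)$ is a combination of monomials in at least $r/2$ of the coordinates in $S$.

Choose sets $S$ greedily so that any two share fewer than $r/2$ elements. Their number satisfies

$$N\ge\frac{\binom dr}{\binom r{r/2}\binom{d-r/2}{r/2}}=\frac{\binom d{r/2}}{\binom r{r/2}^2}\ge\Big(\frac d{8r}\Big)^{r/2}.$$

For these sets the $\Phi_S$ are orthogonal in $L^2(P_0)$, and $|\theta_S-\theta_{S'}|>1$.

*Proof of b.* By Bessel's inequality, the expectation of a query differs by more than $\tau$ from its $P_0$-expectation for at most $49/\tau^2$ members. Answer with the $P_0$-expectation whenever this is admissible. Fix the internal randomness of the algorithm. For all but $49Q/\tau^2$ members it receives the same answers and returns the same estimate, which is within $1/2$ of at most one $\theta_S$. The average success probability is therefore at most $(1+49Q/\tau^2)/N$, and b follows.

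*Proof of a.* The likelihood ratio of $\theta_{S'}$ against the true $\theta_S$ does not involve the censoring law. Put $m'=\theta_{S'}^\top x$. Flipping a coordinate in $S\setminus S'$ always changes $m^2$ and leaves $m'$ fixed. So $m^2\ne m'^2$ with probability at least $1/2$, and then $|m^2-m'^2|\ge4/r$.

In that case $|\log(\varphi(t-m')/\varphi(t-m))|\ge1/r$ on $[0,\ell]$. By (4.1), the exact observations contribute at least $c/(32r^2)$ to the squared $L^2$-distance of the root densities, both taken under the true censoring law. Hence the Hellinger affinity is at most $1-c/(64r^2)$. The likelihood of $\theta_{S'}$ reaches that of $\theta_S$ with probability at most $\exp(-nc/(64r^2))$, and a union bound gives a. □

**Remark 4.3** *a) Theorem 4.1 concerns statistical query algorithms. It is not a lower bound for all algorithms.*

*b) The concavity of (1.3) holds on every convex class of logarithms of sub-probability densities. Normal errors are used to obtain Lemma 3.2 and the representation (3.2). We do not know whether the general nets of Döhler and Rüschendorf (2002), whose normalizing term is not quadratic in the nodes, admit a comparable algorithm. We have not optimized the powers of $\kappa$ and $\delta$, and do not know whether the factor $\log d$ is necessary.*

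## 5 Appendix: Some results from probability theory

**Lemma 5.1 (Carbery and Wright (2001, Theorem 8))** *There is a universal $C\ge1$ such that $P(|h(\varepsilon)|\le u\|h\|)\le C\sqrt u$ for $\varepsilon\sim N(0,I_k)$, all $u>0$ and all non-zero polynomials $h$ of degree at most 2.*

**Lemma 5.2 (Tropp (2015, Theorems 3.6.1 and 6.1.1))** *Let $Y_i$ be independent bounded symmetric $d\times d$ matrices.*

*a. $P\big(\lambda_{\max}(\sum_iY_i)\ge t\big)\le e^{-t}\operatorname{tr}\exp\big(\sum_i\log\mathbb Ee^{Y_i}\big)$.*

*b. If $\mathbb EY_i=0$, $\|Y_i\|_{\rm op}\le b$ and $\sum_i\mathbb EY_i^2\preceq vI$, then $\mathbb E\|\sum_iY_i\|_{\rm op}\le\sqrt{2v\log2d}+\frac b3\log2d$.*

**Lemma 5.3 (Symmetrization and contraction)** *Let $\mathcal S\subset\mathbb R^n$ be bounded, let $\omega_i$ be independent and integrable, and let $\sigma_i$ be independent random signs, independent of the $\omega_i$. Then*

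$$\mathbb E\sup_{t\in\mathcal S}\sum_i(\mathbb E\omega_i-\omega_i)t_i\le2\,\mathbb E\sup_{t\in\mathcal S}\sum_i\sigma_i\omega_it_i .$$

*If the $\phi_i$ are 1-Lipschitz with $\phi_i(0)=0$, then*

$$\mathbb E\sup_{t\in\mathcal S}\sum_i\sigma_i\phi_i(t_i)\le\mathbb E\sup_{t\in\mathcal S}\sum_i\sigma_it_i .$$

See Boucheron, Lugosi, and Massart (2013, section 11.3).

**Lemma 5.4 (Vershynin (2018, Theorems 8.3.23 and 4.6.1))** *Over a class of events of VC-dimension $v\ge1$, the expected maximal deviation between empirical and true probabilities is at most $C\sqrt{v/n}$. For iid vectors $x_i$ as in Corollary 2.4 and $n\ge C(K_0)(d+\log(2/\delta))$, we have $nI/2\preceq\sum_ix_ix_i^\top\preceq2nI$ with probability at least $1-\delta$.*
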